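# A Short Route to the Independent Natural Extension

Claude

*Autonomous unpublished manuscript*

**Abstract** De Cooman, Miranda and Zaffalon showed that coherent lower previsions for finitely many finite-valued variables have a smallest independent product, which is the same for many-to-one and many-to-many independence. They gave a formula for it, and established its marginalisation, associativity and strong factorisation properties. We give a short proof of all these statements, in which the only imported result is the lower envelope theorem for unconditional lower previsions. The three properties are read off from the sections of joint mass functions. Independence is derived last, by showing that on finite spaces every strongly factorising coherent lower prevision is many-to-many independent. The same authors obtained this implication under a positivity assumption, and asked whether that assumption could be dropped.

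**Key words:** Coherent lower prevision, epistemic independence, independent natural extension, strong factorisation, zero probability.

## 1 Motivation

A joint lower prevision can express independence *formally*, by factorising, or *epistemically*, by being coherent with judgements that some variables are irrelevant to others. The first requirement is an identity between unconditional values. The second is harder to verify: it involves many conditional models at once, and it constrains them even on events of probability zero.

For finite-valued variables, De Cooman, Miranda and Zaffalon [8, Thms. 2–5] connect the two through the *independent natural extension*, the smallest epistemically independent joint with given marginals. Their development, outlined in [8] and given in full in [9], begins by showing that the strong product is an independent product. Walley's Finite Extension Theorem [10, Thm. 8.1.9] then supplies a smallest many-to-one product, which still has to be shown to be many-to-many independent. Strong factorisation is derived from associativity and the properties of the strong product.

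De Cooman and Miranda [7] found a simpler theory by passing to sets of desirable gambles, where a separation lemma provides strictly positive mass functions. This method has been extended to credal networks [5], and to two variables on infinite spaces under Williams coherence [4]. To reach a theorem about lower previsions in this way, one first constructs and analyses a product of sets of desirable gambles, and then translates back.

We proceed in the opposite order to [8]: factorisation comes first, and independence follows from it. After fixing notation in Sec. 2, we define a joint by an explicit formula in Sec. 3, and describe its credal set by conditions on one-variable sections. Marginalisation, associativity and strong factorisation then take a few lines, and no conditioning is involved. The formula is that of [8], and our use of product mass functions for upper bounds corresponds to their use of the strong product. The description by linear constraints is also known. It is due to Cozman [2] under positivity conditions, and to De Bock and De Cooman [6] in general; see also [3, Sec. 6]. We prove it directly from the formula.

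The main new step is in Sec. 4, where we show that strong factorisation implies many-to-many independence. Zero probabilities are handled by a single device: we fix the values of as few variables as possible so that some conditioning event acquires positive upper probability. This is akin in spirit to the zero-layers of Coletti and Scozzafava [1], but no layers have to be constructed. It removes the positivity assumption from [8, Thm. 7], and so answers the question raised there. We know of no earlier answer.

The main theorem follows in Sec. 5. Its proof uses no extension or envelope theorem for conditional lower previsions, no theory of the strong product, and no sets of desirable gambles.

## 2 Set-up and Basic Notation

Let $N$ be a finite non-empty set, and let $X_n$, $n\in N$, be logically independent variables with values in finite non-empty sets $\mathscr X_n$. For $R\subseteq N$, the tuple $X_R$ ranges over $\mathscr X_R:=\times_{n\in R}\mathscr X_n$, where $\mathscr X_\emptyset$ is a singleton. We write $\mathscr L(\mathscr X)$ for the set of gambles, or real-valued maps, on a finite set $\mathscr X$. A gamble on $\mathscr X_R$ is also regarded as a gamble on any larger product, and $\mathbb I_{\{x\}}$ denotes the indicator of the event $X_R=x$.

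For $O\subseteq R$, the *$O$-sections* of a map $p$ on $\mathscr X_R$ are the maps $p(\cdot,z)$ on $\mathscr X_O$, with $z\in\mathscr X_{R\setminus O}$. For two maps on the same set, we let $\langle p,f\rangle:=\sum_x p(x)f(x)$.

A *coherent lower prevision* on $\mathscr L(\mathscr X)$ is a real functional $\underline P$ that is superadditive and positively homogeneous, and satisfies $\underline P(f)\ge\min f$. Its credal set $\mathscr M(\underline P)$ consists of the probability mass functions $p$ with $\langle p,f\rangle\ge\underline P(f)$ for all $f$. The lower envelope theorem [10, Thm. 3.3.3] says that this set is non-empty, and that for all gambles $f$,

$$\underline P(f)=\min_{p\in\mathscr M(\underline P)}\langle p,f\rangle
\quad\text{and}\quad
\overline P(f):=-\underline P(-f)=\max_{p\in\mathscr M(\underline P)}\langle p,f\rangle .$$

To avoid dividing by probabilities, we work with the convex cone of non-negative multiples of elements of $\mathscr M(\underline P)$:

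$$\mathscr K(\underline P):=\{p\ge0\colon \langle p,g-\underline P(g)\rangle\ge0\text{ for all }g\in\mathscr L(\mathscr X)\}.$$

This cone determines $\mathscr M(\underline P)$, and hence $\underline P$.

Throughout, $\underline P_n$ is an arbitrary coherent lower prevision on $\mathscr L(\mathscr X_n)$, $n\in N$.

## 3 The Formal Approach

### 3.1 Basic Definitions

We recall the factorisation properties of [8].

**Definition 1 (Factorisation).** *A coherent lower prevision $\underline P_N$ on $\mathscr L(\mathscr X_N)$ is* strongly factorising *if*

$$\underline P_N(fg)=\underline P_N(f\,\underline P_N(g))$$

*whenever $I$ and $O$ are disjoint subsets of $N$, $g\in\mathscr L(\mathscr X_O)$ and $0\le f\in\mathscr L(\mathscr X_I)$. It is* factorising *if this holds whenever, in addition, $O$ is a singleton and $f=\prod_{i\in I}f_i$ with $0\le f_i\in\mathscr L(\mathscr X_i)$.*

The identity is automatic when $I$ or $O$ is empty, so it makes no difference whether these cases are included. Strong factorisation implies factorisation. It also implies the *productivity* condition $\underline P_N(f[g-\underline P_N(g)])\ge0$ of [8], as we see on replacing $g$ by $g-\underline P_N(g)$.

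We next define the joint to be studied. For $n\in R\subseteq N$ and $h\in\mathscr L(\mathscr X_R)$, let $G_n(h)$ be the gamble on $\mathscr X_R$ given by

$$G_n(h)(z):=h(z)-\underline P_n\big(h(\cdot,z_{R\setminus\{n\}})\big).$$

For $f\in\mathscr L(\mathscr X_R)$, put

$$\underline E_R(f):=\sup_{h_n\in\mathscr L(\mathscr X_R),\ n\in R}\ \min\Big[f-\sum_{n\in R}G_n(h_n)\Big].\tag{1}$$

We also write $\otimes_{n\in R}\underline P_n$ for $\underline E_R$. Until Sec. 5, this is only a name for the expression in Eq. (1).

### 3.2 Sections of Mass Functions

Let $\mathscr K_R$ be the convex cone of non-negative maps on $\mathscr X_R$ whose $\{n\}$-sections all belong to $\mathscr K(\underline P_n)$, for every $n\in R$.

**Lemma 1.** *Let $I,O\subseteq N$ be disjoint. A map on $\mathscr X_{I\cup O}$ belongs to $\mathscr K_{I\cup O}$ if and only if its $I$-sections belong to $\mathscr K_I$ and its $O$-sections belong to $\mathscr K_O$. In particular, $qr\in\mathscr K_{I\cup O}$ for all $q\in\mathscr K_I$ and $r\in\mathscr K_O$.*

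*Proof.* For $n\in I$, the $\{n\}$-sections of a map are exactly the $\{n\}$-sections of its $I$-sections, and likewise for $O$. The $I$-sections of $qr$ are non-negative multiples of $q$, and its $O$-sections are non-negative multiples of $r$. ∎

**Proposition 1.** *For every $R\subseteq N$, $\underline E_R$ is a coherent lower prevision, and $\mathscr K(\underline E_R)=\mathscr K_R$.*

*Proof.* For $p\ge0$ on $\mathscr X_R$, we have

$$\langle p,G_n(h)\rangle=\sum_{z\in\mathscr X_{R\setminus\{n\}}}\big\langle p(\cdot,z),\,h(\cdot,z)-\underline P_n(h(\cdot,z))\big\rangle .$$

Since one section of $h$ can be chosen freely and the others set to zero,

$$p\in\mathscr K_R\iff\langle p,G_n(h)\rangle\ge0\text{ for all }n\in R\text{ and }h\in\mathscr L(\mathscr X_R).\tag{2}$$

By Eqs. (1) and (2), every mass function $p\in\mathscr K_R$ satisfies $\langle p,f\rangle\ge\underline E_R(f)$ for all $f$. There is such a mass function, namely $\prod_{n\in R}p_n$ with $p_n\in\mathscr M(\underline P_n)$, so $\underline E_R(f)<\infty$. Taking all $h_n=0$ gives $\underline E_R(f)\ge\min f$. Each $G_n$ is positively homogeneous and point-wise subadditive, so $\underline E_R$ is positively homogeneous and superadditive. Thus $\underline E_R$ is coherent, and $\mathscr K_R\subseteq\mathscr K(\underline E_R)$.

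Conversely, Eq. (1) gives $\underline E_R(G_n(h))\ge0$, so $\mathscr K(\underline E_R)\subseteq\mathscr K_R$ by Eq. (2). ∎

### 3.3 Marginalisation, Associativity and Strong Factorisation

The three formal properties now follow from Lemma 1.

**Proposition 2.** *The lower previsions defined by Eq. (1) have the following properties.*

(i) *$\underline E_N(g)=\underline E_R(g)$ for all $R\subseteq N$ and $g\in\mathscr L(\mathscr X_R)$.*

(ii) *$\underline E_N=\underline E_{N_1}\otimes\underline E_{N_2}$ for every partition $N_1,N_2$ of $N$.*

(iii) *$\underline E_N$ is strongly factorising.*

*Proof.* For (ii), apply Prop. 1 to the two variables $X_{N_1}$ and $X_{N_2}$. The cone of $\underline E_{N_1}\otimes\underline E_{N_2}$ consists of the maps whose $N_i$-sections lie in $\mathscr K(\underline E_{N_i})=\mathscr K_{N_i}$ for $i=1,2$. By Lemma 1, this cone is $\mathscr K_N=\mathscr K(\underline E_N)$.

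Next, let $I$ and $O$ be disjoint, $0\le f\in\mathscr L(\mathscr X_I)$ and $g\in\mathscr L(\mathscr X_O)$. Take any $p\in\mathscr M(\underline E_{I\cup O})$. By Lemma 1 and Prop. 1, its sections $p(x,\cdot)$, $x\in\mathscr X_I$, lie in $\mathscr K(\underline E_O)$. Its marginal $q$ on $\mathscr X_I$ is the sum of its $I$-sections, and so lies in $\mathscr M(\underline E_I)$. Hence

$$\langle p,fg\rangle=\sum_{x\in\mathscr X_I}f(x)\langle p(x,\cdot),g\rangle\ \ge\ \langle q,f\,\underline E_O(g)\rangle\ \ge\ \underline E_I(f\,\underline E_O(g)).$$

Both inequalities are equalities for $p=qr$, where $q\in\mathscr M(\underline E_I)$ attains $\underline E_I(f\,\underline E_O(g))$ and $r\in\mathscr M(\underline E_O)$ attains $\underline E_O(g)$. This product lies in $\mathscr M(\underline E_{I\cup O})$ by Lemma 1 and Prop. 1, so

$$\underline E_{I\cup O}(fg)=\underline E_I(f\,\underline E_O(g)).\tag{3}$$

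Taking $f=1$, $O=R$ and $I=N\setminus R$ gives (i). By (i), each of the three lower previsions in Eq. (3) may be replaced by $\underline E_N$, which gives (iii). ∎

## 4 Epistemic Independence

### 4.1 Coherence and Independent Products

Let $\underline P_N$ be a coherent lower prevision on $\mathscr L(\mathscr X_N)$, and $(I,O)$ a pair of disjoint subsets of $N$. The irrelevance of $X_I$ to $X_O$ is expressed by the separately coherent conditional lower prevision

$$\underline P_{O\cup I}(h|x):=\underline P_N(h(\cdot,x)),\qquad h\in\mathscr L(\mathscr X_{O\cup I}),\ x\in\mathscr X_I .$$

The gain from buying $h$ at this price, contingent on $X_I=x$, is

$$G_{I,O}(h|x):=\mathbb I_{\{x\}}\big[h(\cdot,x)-\underline P_N(h(\cdot,x))\big].$$

The pair $(\emptyset,N)$ represents $\underline P_N$ itself.

We use coherence in Walley's full sense [10, Sec. 7.1.4]. On finite spaces it reads as follows. The models associated with pairs $(I_j,O_j)$, $j=1,\dots,s$, are *coherent* if for all $h_j\in\mathscr L(\mathscr X_{O_j\cup I_j})$, every index $l$, and all $h\in\mathscr L(\mathscr X_{O_l\cup I_l})$ and $u\in\mathscr X_{I_l}$, the gamble

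$$\sum_{j=1}^s\ \sum_{x\in\mathscr X_{I_j}\colon h_j(\cdot,x)\ne0}G_{I_j,O_j}(h_j|x)\ -\ G_{I_l,O_l}(h|u)\tag{4}$$

is non-negative at some point in the union of the conditioning events that occur in it, including $X_{I_l}=u$.

**Definition 2 (Independence [8]).** *We call $\underline P_N$* many-to-many independent *if coherence holds for the pair $(\emptyset,N)$ together with all pairs of disjoint proper subsets of $N$. We call it* many-to-one independent *if coherence holds for $(\emptyset,N)$ together with all pairs $(I,\{o\})$, where $o\in N$ and $I\subseteq N\setminus\{o\}$. If, in addition, $\underline P_N$ agrees with each $\underline P_n$ on $\mathscr L(\mathscr X_n)$, it is an* independent product *of the $\underline P_n$, of the corresponding type.*

Coherence passes to subfamilies, so many-to-many independence implies many-to-one independence.

For many-to-one products one may instead, as in [8], build the conditional models from the given $\underline P_n$, without assuming that these are the marginals of $\underline P_N$. This is equivalent. Indeed, for $g\in\mathscr L(\mathscr X_n)$ the gains $g-\underline P_n(g)$ and $g-\underline P_N(g)$ differ by a constant, which coherence forces to be zero.

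### 4.2 Factorisation and Independence

The next theorem takes us from the formal to the epistemic approach. Its first part is [8, Thm. 7] without the positivity assumption. Its second part is [8, Thm. 6], which the same proof delivers.

**Theorem 1.** *Let $\underline P_N$ be a coherent lower prevision on $\mathscr L(\mathscr X_N)$, with $N$ and all $\mathscr X_n$ finite. If $\underline P_N$ is strongly factorising, then it is many-to-many independent. If it is factorising, then it is many-to-one independent.*

*Proof.* Let $\underline P_N$ be strongly factorising. If $I$ and $O$ are disjoint, $0\le b\in\mathscr L(\mathscr X_I)$, and $g\in\mathscr L(\mathscr X_O)$ satisfies $\underline P_N(g)=0$, then

$$\underline P_N(b[g-\delta])=-\delta\,\overline P_N(b)\quad\text{for all }\delta\ge0.\tag{5}$$

Suppose that some gamble of the form (4) violates coherence. Write it as $\sum_{k=1}^m b_kg_k-b_0g_0$, with $m\ge0$. After relabelling, each $b_k$ is the indicator of a value of $X_{I_k}$, and each $g_k$ is a gamble on $\mathscr X_{O_k}$, with $I_k\cap O_k=\emptyset$ and $\underline P_N(g_k)=0$. The gamble is strictly negative wherever one of $b_0,\dots,b_m$ equals one, and it is zero elsewhere. As $\mathscr X_N$ is finite, there is therefore a $\delta>0$ such that

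$$b_0[g_0-\delta]\ \ge\ \sum_{k=1}^m b_k[g_k+\delta]\quad\text{on }\mathscr X_N.\tag{6}$$

For $J\subseteq N$ and $y\in\mathscr X_N$, let $f^{J,y}(z):=f(y_J,z_{N\setminus J})$ be the gamble obtained from $f$ by fixing $X_J$ at $y_J$. Choose $(J,y)$, with $|J|$ *as small as possible*, such that

$$\overline P_N\big(b_k^{J,y}\big)>0\quad\text{for at least one }k\in\{0,\dots,m\}.$$

Such pairs exist: take $J=N$ and any $y$ with $b_0(y)=1$. Write $f'$ for $f^{J,y}$, and call $k$ *active* if $\overline P_N(b_k')>0$.

- If $k$ is active, then $g_k'=g_k$. Indeed, $b_k$ depends only on $X_{I_k}$, so $b_k'=b_k^{J\cap I_k,\,y}$. Minimality gives $J\subseteq I_k$, and hence $J\cap O_k=\emptyset$.
- If $k$ is not active, then $b_k'$ vanishes on the support of every $p\in\mathscr M(\underline P_N)$.

In both cases, $\langle p,b_k'g_k'\rangle=\langle p,b_k'g_k\rangle$ for every $p\in\mathscr M(\underline P_N)$. So if we fix $X_J$ at $y_J$ in Eq. (6) and take expectations, we find for every such $p$ that

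$$\langle p,b_0'[g_0-\delta]\rangle\ \ge\ \sum_{k=1}^m\langle p,b_k'[g_k+\delta]\rangle\ \ge\ \delta\sum_{k=1}^m\langle p,b_k'\rangle\ \ge\ 0.\tag{7}$$

The second inequality holds because $b_k'$ is still a non-negative gamble on $\mathscr X_{I_k}$, so that $\underline P_N(b_k'g_k)=0$ by Eq. (5).

Again by Eq. (5), the minimum over $p$ of the left-hand side of Eq. (7) is $-\delta\,\overline P_N(b_0')$. So the index $0$ is not active. The left-hand side is then zero for every $p$, and Eq. (7) shows that no other index is active either. This contradicts the choice of $(J,y)$.

For the second statement, each pair $(I_k,O_k)$ is either $(\emptyset,N)$ or has a singleton $O_k$. Each $b_k'$ is a product of non-negative gambles in the single variables $X_i$, $i\in I_k$. So factorisation supplies every instance of Eq. (5) used above. ∎

## 5 Independent Natural Extension

Only minimality remains to be checked. The following statement comprises Thms. 2–5 of [8].

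**Theorem 2 (De Cooman, Miranda and Zaffalon).** *Let $\underline P_n$, $n\in N$, be finitely many coherent lower previsions on $\mathscr L(\mathscr X_n)$, with all $\mathscr X_n$ finite. Then $\underline E_N=\otimes_{n\in N}\underline P_n$, as given by Eq. (1), is both their point-wise smallest many-to-one independent product and their point-wise smallest many-to-many independent product. Moreover:*

(i) *its $\mathscr X_R$-marginal is $\otimes_{n\in R}\underline P_n$, for every non-empty $R\subseteq N$;*

(ii) *it equals $(\otimes_{n\in N_1}\underline P_n)\otimes(\otimes_{n\in N_2}\underline P_n)$, for every partition $N_1,N_2$ of $N$;*

(iii) *it is strongly factorising, and hence factorising and productive.*

*Proof.* Properties (i)–(iii) follow from Prop. 2 and the remarks after Definition 1. By Prop. 1, $\mathscr K(\underline E_{\{n\}})=\mathscr K_{\{n\}}=\mathscr K(\underline P_n)$, so (i) shows that $\underline E_N$ has the marginals $\underline P_n$. By (iii) and Thm. 1, it is therefore a many-to-many, and so also a many-to-one, independent product.

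Let $\underline P_N$ be any independent product of either type, and let $f$ and $h_n$, $n\in N$, be gambles on $\mathscr X_N$. In (4), assign $h_n$ to the pair $(N\setminus\{n\},\{n\})$ and zero to all other pairs, and subtract the gain $f-\underline P_N(f)$ belonging to the pair $(\emptyset,N)$. Coherence says that $\sum_{n\in N}G_n(h_n)-f+\underline P_N(f)$ is non-negative somewhere, that is,

$$\underline P_N(f)\ge\min\Big[f-\sum_{n\in N}G_n(h_n)\Big].$$

Taking the supremum over the $h_n$ gives $\underline P_N(f)\ge\underline E_N(f)$. ∎

## 6 Conclusions

For finitely many finite-valued variables, the main theorem on the independent natural extension rests on two observations. The first is that membership of its credal set can be tested one variable at a time, which accounts for marginalisation, associativity and strong factorisation. The second is that a strongly factorising joint is always coherent with the irrelevance judgements. When a smallest set of variables is fixed so as to give some conditioning event positive upper probability, the gambles contingent on such events do not involve the fixed variables, and factorisation can be applied to them.

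The second observation is not specific to the smallest product. On finite spaces, any strongly factorising coherent joint is a many-to-many independent product of its marginals, whether or not some values have upper probability zero.

## References

1. Giulianella Coletti and Romano Scozzafava. *Probabilistic Logic in a Coherent Setting*. Kluwer, Dordrecht, 2002.
2. Fabio G. Cozman. Credal networks. *Artificial Intelligence*, 120:199–233, 2000.
3. Jasper De Bock. Credal networks under epistemic irrelevance. arXiv:1701.08661, 2017.
4. Jasper De Bock. Independent natural extension for infinite spaces. arXiv:1805.01139, 2018. Shorter version: arXiv:1701.07295.
5. Jasper De Bock and Gert de Cooman. Credal nets under epistemic irrelevance. arXiv:1208.1136, 2012.
6. Jasper De Bock and Gert de Cooman. Allowing for probability zero in credal networks under epistemic irrelevance. In *Proceedings of ISIPTA '13*, Compiègne, 2013.
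7. Gert de Cooman and Enrique Miranda. Irrelevant and independent natural extension for sets of desirable gambles. *Journal of Artificial Intelligence Research*, 45:601–640, 2012.
8. Gert de Cooman, Enrique Miranda, and Marco Zaffalon. Independent natural extension. In *Proceedings of IPMU 2010*. Springer, 2010.
9. Gert de Cooman, Enrique Miranda, and Marco Zaffalon. Independent natural extension. *Artificial Intelligence*, 175:1911–1950, 2011.
10. Peter Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.
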